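\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{booktabs}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\inner}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\KL}{\mathrm{D}_{\mathrm{KL}}}
\newcommand{\col}{\mathbf{c}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\diag}[1]{\mathcal{D}_{#1}}
\newcommand{\OT}{\mathrm{OT}}
\DeclareMathOperator{\clip}{clip}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{Negatively Regularized Mirror Prox for Exponentially Fast Cooling\\ of Optimal Transport in Linear Space}
\author{Claude}
\date{Autonomous unpublished manuscript}

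\begin{document}
\maketitle

\begin{abstract}
The Log-Averaged Mirror Prox (LAMP) method of Burns and Liang solves optimal transport by implicit annealing. Its temperature levels off when the entropic parameter is positive and decays like $1/t$ when the parameter is zero. We ask what happens when the parameter is \emph{negative}. The objective is then nonconvex and the temperature falls geometrically. For a variant of LAMP, we prove that cooling by a factor $1-\gamma$ per iteration costs only $\bigO(\gamma\log m)$ in marginal error, on every instance. As a result, an entropic plan at any temperature $\zeta$ with $\ell_1$ marginal error $\varepsilon$ can be computed with $\bigO(\varepsilon^{-1}\log m\cdot\log(\varepsilon^{-1}\log m+\|C\|_\infty/\zeta))$ passes over the $n\times m$ cost matrix $C$ and $\bigO(n+m)$ space. Previous general pass bounds were polynomial in $\|C\|_\infty/\zeta$ or in the problem size. For integer costs, $\bigO(\varepsilon^{-1}\log m\cdot\log(m\|C\|_\infty/\varepsilon))$ passes give a plan that is \emph{exactly} optimal for a marginal within $\varepsilon$ of the prescribed one. With further logarithmic factors, every entry of the marginal has relative error at most $\varepsilon$.
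\end{abstract}

\section{Introduction}\label{sec:intro}
Let $r\in\R^n$ and $c\in\R^m$ be probability vectors, let $\Pi(r,c)$ be the set of their couplings, and let $C\in\R_+^{n\times m}$. We study the optimal transport (OT) problem
\begin{equation}\label{prob:ot}
\OT(r,c):=\min_{X\in\Pi(r,c)}\inner{C}{X}.
\end{equation}
Large instances are usually solved through \emph{Gibbs plans}, the diagonal scalings of $\exp(-C/\zeta)$ at a temperature $\zeta>0$~\cite{cuturi}. Such a plan is described by $\bigO(n+m)$ numbers and distinguishes costs that differ by more than about $\zeta$. Low temperatures are expensive. Sinkhorn's algorithm reaches $\ell_1$ marginal error $\varepsilon$ in $\tO(\|C\|_\infty\zeta^{-1}\varepsilon^{-1})$ iterations~\cite{dgk}, and it can need a number of iterations linear in $\|C\|_\infty/\zeta$~\cite{he}. Practical codes therefore cool geometrically~\cite{schmitzer}. The available guarantees, however, either cover schedules that are at most roughly linear~\cite{chizat,lb} or have iteration counts polynomial in the problem size~\cite{expsinkhorn} (see Appendix~\ref{app:review} and Table~\ref{tab:summary}).

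Burns and Liang~\cite{lamp} recently showed that the primal-dual mirror prox method of Li et al.~\cite{li} is itself an annealing scheme, and used this to implement it in linear space as Log-Averaged Mirror Prox (LAMP). With stepsize $\tau$ and entropic parameter $\eta\geq0$, iterate $t$ is a Gibbs plan whose temperature $\eta_t$ obeys
\begin{equation}\label{eq:schedule}
\eta_{t+1}^{-1}=\tau+(1-\tau\eta)\,\eta_t^{-1},\qquad \eta_0=\infty .
\end{equation}
Thus $\eta_t\to\eta$ for small $\eta>0$, while $\eta_t=1/(\tau t)$ for $\eta=0$. The recursion also makes sense for $\eta<0$, where the temperature stays positive and decays geometrically. We ask:
\begin{center}
\emph{What does log-averaged mirror prox compute when the regularization has the wrong sign?}
\end{center}
There are two reasons to expect failure. The objective is no longer convex, and the dual averaging weights become summable, so early mistakes can never be fully corrected. We show that, with a suitable dual step, all of these mistakes together amount to a small perturbation of the marginal $c$. Our contributions are as follows.
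\begin{enumerate}
\item We introduce Negatively regularized LAMP (NLAMP), a single-loop method that evaluates one marginal per iteration. With $\eta=-\Theta(\varepsilon\|C\|_\infty/\log m)$, its averaged plan has marginal error at most $\varepsilon$ at all times after $\bigO(\varepsilon^{-1}\log m)$ iterations. The duality gap of that plan, for its own marginals, decays like $\exp(-\Omega(\varepsilon t/\log m))$ (Theorem~\ref{thm:main}). No condition number appears in this rate.
\item We compute a single Gibbs plan with marginal error $\varepsilon$ at any temperature $\zeta$, using a number of passes that is nearly linear in $1/\varepsilon$ and \emph{logarithmic} in $\|C\|_\infty/\zeta$ (Theorem~\ref{thm:gibbs}). To our knowledge, this is the first bound for a method built on dense reductions that is polylogarithmic in both the dimension and $\|C\|_\infty/\zeta$ for arbitrary costs. We also obtain entrywise relative error (Theorem~\ref{thm:entrywise}).
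\item We deduce that OT can be solved to \emph{backward} error $\varepsilon$ in $\tO(nm/\varepsilon)$ operations and linear space (Corollary~\ref{cor:exact}). Up to logarithms, this is the work that the methods of~\cite{jst,li,lamp} spend on the weaker goal of additive error $\varepsilon\|C\|_\infty$.
\end{enumerate}
The appendices contain a review of related work and all proofs.

\section{Preliminaries}
We largely use the notation of~\cite{lamp}. The unit simplex is $\Delta^m$, the column sums of a matrix $X$ are $\col(X)$, and $\diag{r}$ is the diagonal matrix with diagonal $r$. Norms, logarithms and exponentials of matrices are entrywise. We write $H(X)=-\inner{X}{\log X}$, $\KL(X\|Y)=\inner{X}{\log X-\log Y}$, and $\|\theta\|_d^2=\sum_jd_j\theta_j^2$. The map $\clip$ projects onto $[-1,1]$.

We assume that $m\geq2$, $C\neq0$, and that $r$ and $c$ have positive entries. Throughout,
\[
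L:=\log(2m),\qquad B\geq\|C\|_\infty ,
\]
where the bound $B$ equals $\|C\|_\infty$ unless stated otherwise. A \emph{plan} is a nonnegative matrix with row sums $r$. Its column sums are unrestricted.

\subsection{Gibbs Plans}
For $\zeta\in(0,\infty]$ and $\nu\in\R^m$, define the row-stochastic matrix $p^\zeta(\nu)$ and the Gibbs plan $X^\zeta(\nu)$ by
\begin{equation}\label{def:gibbs}
p^\zeta(\nu)_{ij}\propto\exp\bigl[-\zeta^{-1}(C_{ij}+2B\nu_j)\bigr],\qquad X^\zeta(\nu)=\diag{r}p^\zeta(\nu).
\end{equation}
For finite $\zeta$, this plan minimizes $\inner{C}{X}-\zeta H(X)$ among plans with the same column sums. A \emph{marginal evaluation} computes $\col(X^\zeta(\nu))$. It takes $\bigO(1)$ dense reductions over $C$, $\bigO(nm)$ operations, and $\bigO(n+m)$ space~\cite[Section 4.1]{lamp}. We count exact arithmetic operations and do not charge for storing $C$.

\subsection{Forward and Backward Error}
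Define the reduced cost
\[
\widehat C(\nu)_{ij}:=C_{ij}+2B\nu_j-\min_k\{C_{ik}+2B\nu_k\}\geq0 .
\]
It differs from $C$ by row and column constants, so every plan $X$ satisfies
\begin{equation}\label{ineq:gap}
0\leq\inner{C}{X}-\OT(r,\col(X))\leq\langle\widehat C(\nu),X\rangle .
\end{equation}
The right-hand side is the duality gap of $(X,\nu)$ for the marginals of $X$. If it vanishes, we call $\nu$ an \emph{optimal potential} for $(r,\col(X))$. Each row of $\widehat C(\nu)$ contains a zero, and hence
\begin{equation}\label{ineq:gibbs_tail}
p^\zeta(\nu)_{ij}\leq\exp\bigl[-\widehat C(\nu)_{ij}/\zeta\bigr].
\end{equation}

Given a plan $X$ and $d\in\Delta^m$, the rounding procedure of~\cite{awr} scales down the columns whose sums exceed $d$. This removes mass $\frac12\|\col(X)-d\|_1$, which is then returned to the deficient rows and columns. Since $0\leq C_{ij}\leq B$, the result $\widetilde X\in\Pi(r,d)$ satisfies
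\begin{equation}\label{ineq:round}
\OT(r,d)\leq\langle C,\widetilde X\rangle\leq\inner{C}{X}+\tfrac{B}{2}\|\col(X)-d\|_1 .
\end{equation}

We say that a plan $X$ has \emph{backward error} $\varepsilon$ if it is optimal for its own marginals and $\|\col(X)-c\|_1\leq\varepsilon$. By two applications of~\eqref{ineq:round}, such a plan rounds to a solution of~\eqref{prob:ot} with additive error $\varepsilon\|C\|_\infty$. Additive error gives much less information. If the data form two distant, balanced clusters with internal costs below $\varepsilon\|C\|_\infty$, then any coupling within the clusters meets the additive guarantee. A plan with small backward error must be optimal inside the clusters as well.

\section{Negatively Regularized Mirror Prox}\label{sec:nlamp}
LAMP is derived from the saddle-point problem
\begin{equation}\label{prob:spp}
\min_{X\text{ a plan}}\ \max_{\theta\in[-1,1]^m}\bigl\{\inner{C}{X}+2B\inner{\theta}{\col(X)-c}-\eta H(X)\bigr\}.
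\end{equation}
In this section we take $\eta\leq0$, so that the entropy term is concave.

\subsection{Negative Regularization as Geometric Cooling}
Fix a cooling rate $\gamma\in[0,1)$ and set
\begin{equation}\label{def:params}
\eta=-12\gamma B,\qquad \tau=\frac{1}{12(1-\gamma)B},\qquad
\gamma_t=\Bigl(\sum_{s=0}^{t-1}(1-\gamma)^s\Bigr)^{-1}\quad(t\geq1).
\end{equation}
Then $1-\tau\eta=(1-\gamma)^{-1}$. The identity between primal mirror steps and dual averaging in~\cite[Lemma 3.1]{lamp} does not depend on the sign of $\eta$. We use it in the following form.

\begin{lemma}\label{lem:schedule}
Let $\eta_t$ follow~\eqref{eq:schedule}. Given $\bar\theta^1,\bar\theta^2,\ldots\in[-1,1]^m$, let $\nu^0=\zero$, $\nu^{t+1}=\nu^t+\tau\eta_{t+1}(\bar\theta^{t+1}-\nu^t)$, and $p^t=p^{\eta_t}(\nu^t)$. Then, for $t\geq1$,
\begin{equation}\label{eq:temperature}
\eta_t=12B\gamma_t(1-\gamma)^t,\qquad \gamma_t\leq\gamma+1/t,\qquad \nu^t\in[-1,1]^m .
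\end{equation}
Moreover, for every $t\geq0$ there is $a^t\in\R^n$ such that
\begin{equation}\label{eq:primal_step}
(1-\gamma)\log p^{t+1}=\log p^t-\frac{C}{12B}-\frac16\one(\bar\theta^{t+1})^\top+a^t\one^\top .
\end{equation}
\end{lemma}

\subsection{From LAMP to NLAMP}
For a target $d\in\Delta^m$ with positive entries, define the dual map
\begin{equation}\label{def:dual_map}
\Theta^d_\gamma(\theta;X)_j:=\clip\Bigl((1-\gamma)\theta_j+\frac{\col(X)_j}{d_j}-1\Bigr).
\end{equation}
This is a Euclidean counterpart of the weighted, damped and clipped entropic step of~\cite{li}. NLAMP is stated in Algorithm~\ref{alg:nlamp}. It keeps the penalty, the temperature recursion and the log-averaging of LAMP. Apart from the sign of $\eta$ and the constant in $\tau$, it differs in two ways: it uses~\eqref{def:dual_map}, and it evaluates the second dual step at $X^{t+1}$ in place of a primal midpoint. The latter is the predictor-corrector pattern of Chen and Teboulle~\cite{ct}.

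\begin{algorithm}[H]\caption{Negatively Regularized LAMP}\label{alg:nlamp}
\begin{algorithmic}
\REQUIRE $C$, $r$, $c$, $B$, $\gamma\in[0,1)$, $T\in\mathbb N$. Set $\eta,\tau$ by~\eqref{def:params}, $\theta^0=\nu^0=\zero$, $\eta_0=\infty$. Write $X^t$ for $X^{\eta_t}(\nu^t)$.
\FOR{$t=0$ to $T-1$}
\STATE \textbf{Step 1)} Compute $\eta_{t+1}$ by~\eqref{eq:schedule}, and then
\[
\bar\theta^{t+1}=\Theta^c_\gamma(\theta^t;X^t),\qquad
\nu^{t+1}=\nu^t+\tau\eta_{t+1}(\bar\theta^{t+1}-\nu^t),\qquad
\theta^{t+1}=\Theta^c_\gamma(\theta^t;X^{t+1}).
\]
\ENDFOR
\STATE \textbf{Step 2)} \textbf{return} $\nu^T$.
\end{algorithmic}
\end{algorithm}

Our main result concerns the last potential $\nu^t$ and the discounted average
\begin{equation}\label{def:average}
\bar X^t:=\gamma_t\sum_{s=1}^t(1-\gamma)^{t-s}X^s .
\end{equation}

\begin{theorem}\label{thm:main}
The iterates of Algorithm~\ref{alg:nlamp} satisfy the following statements.
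\begin{itemize}
\item[a)] For all $t\geq1$,
\[
\|\col(\bar X^t)-c\|_1\leq8L\Bigl(\gamma+\frac1t\Bigr),\qquad
\inner{C}{\bar X^t}-\OT(r,c)\leq12BL\Bigl(\gamma+\frac1t\Bigr).
\]
\item[b)] If $\gamma>0$, then for all $t\geq1/\gamma$,
\[
0\leq\inner{C}{\bar X^t}-\OT(r,\col(\bar X^t))\leq\langle\widehat C(\nu^t),\bar X^t\rangle\leq48BL\gamma\,(1-\gamma)^t .
\]
\end{itemize}
\end{theorem}

Take $\gamma=\varepsilon/(16L)$. During the first $16L/\varepsilon$ iterations, NLAMP has the usual $\bigO(L/t)$ ergodic rate. From then on the marginal error stays below $\varepsilon$, and the duality gap is at most $3\varepsilon B\exp(-\varepsilon t/(16L))$. By comparison, the temperature term in the certificate of~\cite[Proposition 3.4]{lamp} is $2\|C\|_\infty\log(m)/t$. Both the marginal error and the gap can be monitored in linear space, from running averages of $\col(X^s)$ and $\inner{C}{X^s}$.

The proof, in Appendix~\ref{app:nlamp}, cannot rely on the divergence from a fixed optimal plan $X^*$, since the standard estimate for it grows like $(1-\gamma)^{-t}$. We instead let the comparison plan start at $X^*$ and drift toward the iterates at rate $\gamma$. In the cross-entropy between this plan and the current iterate, the drift cancels the negative regularization exactly.

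We can now say what the method computes.

\begin{corollary}\label{cor:limit}
Let $\gamma>0$. Then $\nu^t$ converges to a limit $\nu^\infty$, with $\|\nu^t-\nu^\infty\|_\infty\leq4(1-\gamma)^t$ for $t\geq1/\gamma$. Moreover:
\begin{itemize}
\item[a)] every limit point of $\{\bar X^t\}$ has backward error $8L\gamma$, and $\nu^\infty$ is an optimal potential for its marginals;
\item[b)] if $Mr$ and $Mc$ are integer vectors for some $M\in\mathbb N$ and $\gamma<1/(4LM)$, then $\nu^\infty$ is an optimal potential for $(r,c)$ itself.
\end{itemize}
\end{corollary}

For the $n\times n$ assignment problem, part (b) gives linear convergence to an exact dual solution, with contraction factor $1-\Omega(1/(n\log n))$ for all real costs.

\section{Gibbs Plans at Any Temperature}\label{sec:gibbs}
The average $\bar X^t$ is a mixture of Gibbs plans, so the state of Algorithm~\ref{alg:nlamp} does not represent it directly. In this section we obtain outputs that are described by one vector in $\R^m$.

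\subsection{From the Average to a Single Plan}
The analysis of NLAMP shows that some nearly feasible plan lies within divergence $L$ of the last iterate, however cold that iterate is. It therefore suffices to stop cooling and run the same iteration with \emph{positive} regularization toward the last iterate. This is Algorithm~\ref{alg:settle}.

\begin{algorithm}[H]\caption{Settle$(\zeta,\nu,d,\gamma,\kappa,N)$}\label{alg:settle}
\begin{algorithmic}
\REQUIRE $\zeta>0$, $\nu\in\R^m$, a positive target $d\in\Delta^m$, $0<\kappa\leq\gamma<1$, $N\in\mathbb N$. Set $\theta^0=z^0=\zero$. Write $Y^k$ for $X^\zeta(\nu+\zeta z^k/(2B))$.
\FOR{$k=0$ to $N-1$}
\STATE \textbf{Step 1)} Compute
\[
\bar\theta^{k+1}=\Theta^d_\gamma(\theta^k;Y^k),\qquad
z^{k+1}=\frac{z^k+\bar\theta^{k+1}/6}{1+\kappa},\qquad
\theta^{k+1}=\Theta^d_\gamma(\theta^k;Y^{k+1}).
\]
\ENDFOR
\STATE \textbf{Step 2)} \textbf{return} $\nu+\zeta z^N/(2B)$.
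\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:gibbs}
Given $\varepsilon\in(0,1]$ and $\zeta>0$, set
\[
\gamma=\frac{\varepsilon}{8L},\quad
T=\Bigl\lceil\frac1\gamma\log\Bigl(1+\frac{12\gamma\|C\|_\infty}{\zeta}\Bigr)\Bigr\rceil,\quad
B=\frac{\zeta}{12\gamma_T(1-\gamma)^T},\quad
N=\Bigl\lceil\frac6\gamma\log\frac1\gamma\Bigr\rceil .
\]
Let $\nu^T$ be the output of Algorithm~\ref{alg:nlamp}, and let $\nu=\mathrm{Settle}(\zeta,\nu^T,c,\gamma,\gamma,N)$. Then $\|\col(X^\zeta(\nu))-c\|_1\leq\varepsilon$. The computation uses $\bigO(n+m)$ space, and the number of marginal evaluations is
\[
\bigO\Bigl(\frac{L}{\varepsilon}\log\Bigl(\frac L\varepsilon+\frac{\|C\|_\infty}{\zeta}\Bigr)\Bigr).
\]
\end{theorem}

At the customary temperature $\zeta=\varepsilon\|C\|_\infty/L$, the count is $\bigO(\varepsilon^{-1}L\log(L/\varepsilon))$. Lowering the temperature to $(\varepsilon/L)^{k}\|C\|_\infty$ multiplies this bound by only $\bigO(k)$. In terms of matrix scaling, a positive matrix $A$ is scaled to $\ell_1$ error $\varepsilon$ in a number of passes that is \emph{doubly} logarithmic in $\max A_{ij}/\min A_{ij}$.

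\subsection{Entrywise Marginal Error}
An $\ell_1$ bound allows columns of small mass to be almost emptied. To prevent this, we halve the temperature in stages and settle each stage toward the marginal of the previous one. A level-set argument shows that the box constraint is inactive at the solution of every stage, which controls each column separately.

\begin{theorem}\label{thm:entrywise}
Given $\varepsilon\in(0,1]$ and $\zeta>0$, let $c_{\min}=\min_jc_j$ and $K=\lceil\log_2(2+4\|C\|_\infty/(\varepsilon\zeta))\rceil$. Using $\bigO(n+m)$ space and
\[
\bigO\Bigl(\frac{K^2}{\varepsilon}\log^3\frac{K}{\varepsilon c_{\min}}\Bigr)
\]
marginal evaluations, one can compute $\nu$ such that $|\col(X^\zeta(\nu))_j-c_j|\leq\varepsilon c_j$ for every $j$.
\end{theorem}

\subsection{Exact Solutions for Nearby Marginals}
Since the temperature enters only through a logarithm, we can cool far enough to remove the entropic bias. The \emph{$\delta$-truncation} of $X^\zeta(\nu)$ is the plan obtained by deleting the entries with $\widehat C(\nu)_{ij}>\delta$ and rescaling the rows to have sums $r$. It is still described by $\nu$.

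\begin{corollary}\label{cor:exact}
Let $\varepsilon\in(0,1]$ and $\delta>0$. Apply Theorem~\ref{thm:gibbs} with accuracy $\varepsilon/2$ and $\zeta=\delta/\log(4m/\varepsilon)$, and let $X$ be the $\delta$-truncation of the resulting plan. Then $\|\col(X)-c\|_1\leq\varepsilon$, and:
\begin{itemize}
\item[a)] $X$ is optimal for its own marginals and a cost $C'\geq0$ with $\|C'-C\|_\infty\leq\delta$;
\item[b)] if $C$ has integer entries and $\delta=1/(2m)$, then $X$ is optimal for its own marginals and the cost $C$. Backward error $\varepsilon$ is thus attained in $\bigO(n+m)$ space and
\[
\bigO\Bigl(\frac{nm\log m}{\varepsilon}\log\frac{m\|C\|_\infty}{\varepsilon}\Bigr)
\]
arithmetic operations.
\end{itemize}
\end{corollary}

\section{Discussion}\label{sec:discussion}
Lipinski and Buze~\cite{lb} prove that potential-preserving annealed Sinkhorn cannot use a summable temperature schedule. For every such schedule there is a $2\times2$ instance on which the iterates converge to a plan with the wrong marginal. NLAMP uses a summable schedule, and we do not claim that its marginal converges to $c$. Theorem~\ref{thm:main} instead bounds the error uniformly over instances, by a quantity linear in the cooling rate and logarithmic in the dimension.

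The closest positive result we know is that of Chen et al.~\cite{expsinkhorn}. For integral supplies and demands, they analyze Sinkhorn with periodic halving of the temperature and obtain logarithmic dependence on the accuracy. Each stage must be solved accurately enough to exploit integrality, so the iteration count is polynomial in the total supply. Theorem~\ref{thm:gibbs} requires no integrality, and for fixed $\varepsilon$ each further halving of the temperature costs $\bigO(\log m)$ iterations.

Working one scale at a time is a classical idea, found in cost scaling~\cite{gt} and in recursive regularization for making gradients small~\cite{az}. Our Theorem~\ref{thm:entrywise} follows that pattern. It divides the error budget among $K$ stages, which explains the factor $K^2$. In Theorem~\ref{thm:main}, a single budget of $\log m$ pays for all scales, and the error does not accumulate.

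\section*{Limitations and Future Work}
\textbf{Theoretical Gaps.} Our analysis uses the dual map~\eqref{def:dual_map}. It does not settle the convergence of the original LAMP iteration with the parameters recommended in~\cite{lamp}. We prove no lower bound, and we do not know whether the factor $K^2$ in Theorem~\ref{thm:entrywise} can be reduced to $K$.

\noindent\textbf{Implementation.} We report no experiments and have not optimized constants. NLAMP uses the same reductions as LAMP. In floating point, however, forming $C_{ij}+2B\nu_j$ at temperature $\zeta$ calls for roughly $\log_2(\|C\|_\infty/\zeta)$ extra bits, so the working precision limits how far one can cool.

\appendix
\section{Literature Review}\label{app:review}
\begin{table}[h]
\centering
\caption{Passes over $C$ needed for a Gibbs plan at temperature $\zeta$ with $\ell_1$ marginal error $\varepsilon$, where $\varrho=\|C\|_\infty/\zeta\geq1$. The entry for LAMP is the time its schedule takes to reach $\zeta$.}\label{tab:summary}
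\begin{tabular}{lll}
\toprule
Method & Passes & Restriction\\
\midrule
Sinkhorn~\cite{awr} & $\bigO((\varrho+\log(nm))\,\varepsilon^{-2})$ & none\\
Sinkhorn~\cite{dgk} & $\tO(\varrho\,\varepsilon^{-1})$ & none\\
Pre-scaled Sinkhorn~\cite{he} & $\bigO(\log(1/\varepsilon))$ & $C/\zeta$ is well-bounded\\
LAMP with $\eta=0$~\cite{lamp} & at least $2\varrho$ & feasibility not proved\\
Theorem~\ref{thm:gibbs} & $\bigO(L\,\varepsilon^{-1}\log(\varrho+L/\varepsilon))$ & none\\
\bottomrule
\end{tabular}
\end{table}

For additive error $\varepsilon\|C\|_\infty$, the methods of~\cite{jst,li} need $\tO(1/\varepsilon)$ passes, and both have linear-space implementations~\cite{ajjst,lamp}. Theorem~\ref{thm:main}(a) has this known order. The new content of the theorem is that the bound persists while the gap in part (b) vanishes geometrically.

Schmitzer~\cite{schmitzer} analyzes temperature reductions started from an exact solution at the previous temperature. Chizat~\cite{chizat} treats concave inverse-temperature schedules, and~\cite{lb} gives rates up to linear schedules. Chin and Schiffer~\cite{cs} identify Bregman Douglas--Rachford splitting with a linearly cooled Sinkhorn iteration with momentum. He~\cite{he} removes the dependence on $\varrho$ under a well-boundedness condition, which requires a large share of the mass in each row and column to have cost $\bigO(\zeta)$.

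Box-constrained Newton methods for matrix scaling~\cite{alow,cmtv} depend polylogarithmically on $1/\varepsilon$. Their bounds are linear in the logarithm of the range of the scaling factors, which can be of order $\varrho$. Strongly polynomial scaling~\cite{lsw} and almost-linear-time flow algorithms~\cite{flow} use combinatorial subroutines, and do not give few-pass bounds in linear space. Quanrud~\cite{quanrud} uses positive linear programming to obtain entrywise marginal accuracy, and packing and covering programs can now be solved with nearly linear dependence on $1/\varepsilon$~\cite{dk}. These methods approximate the objective value. They do not return a Gibbs plan at a prescribed temperature or a plan that is exactly optimal for its marginals.

\section{Analysis of Algorithm~\ref{alg:nlamp}}\label{app:nlamp}
\begin{proof}[Proof of Lemma~\ref{lem:schedule}]
Solving~\eqref{eq:schedule} gives $\eta_t^{-1}=\tau\sum_{s=0}^{t-1}(1-\gamma)^{-s}$, that is,
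\begin{equation}\label{eq:weights}
\tau\eta_t=\gamma_t(1-\gamma)^{t-1}\in(0,1].
\end{equation}
This proves the formula for $\eta_t$ and shows that $\nu^t$ is a convex combination of points in $[-1,1]^m$. If $\gamma=0$, then $\gamma_t=1/t$. Otherwise, $(1-\gamma)^t\leq(1+\gamma t)^{-1}$ gives $\gamma_t=\gamma/(1-(1-\gamma)^t)\leq\gamma+1/t$. Finally, the two recursions imply
\[
\frac{C_{ij}+2B\nu^{t+1}_j}{\eta_{t+1}}=\frac{1}{1-\gamma}\cdot\frac{C_{ij}+2B\nu_j^t}{\eta_t}+\tau\bigl(C_{ij}+2B\bar\theta^{t+1}_j\bigr).
\]
Multiplying by $-(1-\gamma)$ and collecting the row normalizations into $a^t$ yields~\eqref{eq:primal_step}.
\end{proof}

We next bound the discrepancy between the two dual steps. The use of marginal weights and clipping to remove dimension factors is due to~\cite{li}. For the map~\eqref{def:dual_map}, the required estimate holds for any two positive plans.

\begin{lemma}\label{lem:clip}
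For $\theta\in[-1,1]^m$ and plans $X,X'$ with positive entries,
\[
\inner{\Theta^d_\gamma(\theta;X')-\Theta^d_\gamma(\theta;X)}{\col(X')-\col(X)}\leq6\,\KL(X'\|X).
\]
\end{lemma}
\begin{proof}
Fix $j$. The function $f(x)=\clip((1-\gamma)\theta_j+x-1)$ is nondecreasing, $1$-Lipschitz, and constant on $[3,\infty)$. For $0<a\leq b$, we therefore have
\[
0\leq f(b)-f(a)\leq\min\{b,3\}-\min\{a,3\}\leq3(b-a)/b .
\]
The last inequality is clear if $b\leq3$ or $a\geq3$. If $a<3<b$, it reads $3-a\leq3-3a/b$. Hence, for all $a,b>0$,
\[
(f(b)-f(a))(b-a)\leq\frac{3(b-a)^2}{\max\{a,b\}}\leq6\Bigl(b\log\frac ba-b+a\Bigr),
\]
where the second inequality is Taylor's theorem for $x\log x$. Take $a=\col(X)_j/d_j$ and $b=\col(X')_j/d_j$, multiply by $d_j$, and sum over $j$. The right-hand side becomes $6\KL(\col(X')\|\col(X))$, which is at most $6\KL(X'\|X)$ by the log-sum inequality.
\end{proof}

Fix a minimizer $X^*$ of~\eqref{prob:ot}. Define the discounted deviation $W^t$ and the comparison plan $Z^t$ by
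\[
W^0=0,\qquad W^{t+1}=(1-\gamma)W^t+X^{t+1}-X^*,\qquad Z^t=X^*+\gamma W^t .
\]
These are used only in the analysis. By~\eqref{def:average}, for $t\geq1$,
\begin{equation}\label{eq:WZ}
W^t=\frac{\bar X^t-X^*}{\gamma_t},\qquad Z^t=(1-\gamma)^tX^*+\bigl(1-(1-\gamma)^t\bigr)\bar X^t .
\end{equation}
In particular, $Z^t$ is a plan. The increment $U^t:=W^{t+1}-W^t$ has zero row sums and satisfies
\begin{equation}\label{eq:U}
U^t=X^{t+1}-Z^t,\qquad Z^{t+1}=X^{t+1}-(1-\gamma)U^t .
\end{equation}
With $p^t=p^{\eta_t}(\nu^t)$ and $x_j^t=\col(W^t)_j/c_j$, define
\[
Q_t:=-\inner{Z^t}{\log p^t}\geq0,\qquad
S_t:=\sum_{j=1}^mc_j\Bigl(\tfrac12(\theta_j^t)^2+|x_j^t-\theta_j^t|\Bigr).
\]
Pairing an averaged sequence with a mirror sequence is familiar from accelerated methods~\cite{at,nesterov}. Here the averaging rate is matched to the negative regularization, which gives an exact identity.

\begin{lemma}\label{lem:primal}
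For all $t\geq0$,
\[
Q_{t+1}=Q_t-\KL(X^{t+1}\|X^t)-\frac{\inner{C}{U^t}}{12B}-\frac16\inner{\bar\theta^{t+1}}{\col(U^t)}.
\]
\end{lemma}
\begin{proof}
Use the second identity in~\eqref{eq:U}, followed by~\eqref{eq:primal_step} and $U^t\one=\zero$, to get
\begin{align*}
Q_{t+1}&=-\inner{X^{t+1}}{\log p^{t+1}}+\inner{U^t}{(1-\gamma)\log p^{t+1}}\\
&=-\inner{X^{t+1}}{\log p^{t+1}}+\inner{U^t}{\log p^t}-\frac{\inner{C}{U^t}}{12B}-\frac16\inner{\bar\theta^{t+1}}{\col(U^t)}.
\end{align*}
Since $U^t=X^{t+1}-Z^t$, the first two terms in the last line sum to $Q_t-\KL(X^{t+1}\|X^t)$.
\end{proof}

The dual quantity obeys a matching inequality. Its term $|x^t_j-\theta^t_j|$ records the marginal error that clipping has discarded.

\begin{lemma}\label{lem:dual}
For all $t\geq0$,
\[
S_{t+1}\leq S_t+\inner{\bar\theta^{t+1}}{\col(U^t)}+6\,\KL(X^{t+1}\|X^t).
\]
\end{lemma}
\begin{proof}
Fix $j$ and write $\theta,\bar\theta,\theta^+,x,x^+$ for $\theta^t_j,\bar\theta^{t+1}_j,\theta^{t+1}_j,x^t_j,x^{t+1}_j$. Set
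\[
e=\frac{\col(X^t)_j}{c_j}-1,\qquad e^+=\frac{\col(X^{t+1})_j}{c_j}-1,\qquad
\bar y=(1-\gamma)\theta+e,\qquad y=(1-\gamma)\theta+e^+ .
\]
Then $\bar\theta=\clip(\bar y)$, $\theta^+=\clip(y)$, and
\begin{equation}\label{eq:xplus}
x^+=(1-\gamma)x+e^+=y+(1-\gamma)(x-\theta).
\end{equation}
The Huber function $h(u)=\frac12\clip(u)^2+|u-\clip(u)|$ is convex with $h'=\clip$, and $h(\theta)=\theta^2/2$. Convexity gives
\[
h(y)\leq h(\bar y)+\theta^+(y-\bar y),\qquad h(\bar y)\leq h(\theta)+\bar\theta(\bar y-\theta).
\]
By~\eqref{eq:xplus}, the triangle inequality, and these two bounds,
\begin{align*}
\tfrac12(\theta^+)^2+|x^+-\theta^+|&\leq h(y)+(1-\gamma)|x-\theta|\\
&\leq\tfrac12\theta^2+|x-\theta|+\bigl[\bar\theta(y-\theta)-\gamma|x-\theta|\bigr]+(\theta^+-\bar\theta)(e^+-e).
\end{align*}
Since $|\bar\theta|\leq1$, the bracket is at most $\bar\theta\,(y-\theta-\gamma(x-\theta))$, which equals $\bar\theta(x^+-x)$ by~\eqref{eq:xplus}. Multiply by $c_j$, sum over $j$, and apply Lemma~\ref{lem:clip} to the last term.
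\end{proof}

\begin{lemma}\label{lem:energy}
For all $t\geq1$,
\begin{equation}\label{ineq:energy}
Q_t+\frac18\|\col(W^t)\|_1\ \leq\ Q_t+\frac{\inner{C}{W^t}}{12B}+\frac16\|\col(W^t)\|_1\ \leq\ \log m+\frac1{12}\ \leq\ L .
\end{equation}
\end{lemma}
\begin{proof}
By Lemmas~\ref{lem:primal} and~\ref{lem:dual}, the energy
\[
E_t:=Q_t+\frac{\inner{C}{W^t}}{12B}+\frac{S_t}{6}
\]
is nonincreasing. Every entry of $p^0$ is $1/m$, so $E_0=\log m$. For $|\theta|\leq1$ we have $\frac12\theta^2+|x-\theta|\geq|x|-\frac12$. Hence $S_t\geq\|\col(W^t)\|_1-\frac12$, which proves the middle inequality. Applying~\eqref{ineq:round} to $\bar X^t$ with $d=c$ and using~\eqref{eq:WZ} gives $\inner{C}{W^t}\geq-\frac B2\|\col(W^t)\|_1$. The first inequality follows because $\frac16-\frac1{24}=\frac18$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
a) Since $Q_t\geq0$, Lemma~\ref{lem:energy} gives $\|\col(W^t)\|_1\leq8L$ and $\inner{C}{W^t}\leq12BL$. Now use $\bar X^t-X^*=\gamma_tW^t$ and $\gamma_t\leq\gamma+1/t$.

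b) The first two inequalities are~\eqref{ineq:gap}. For $t\geq1/\gamma$ we have $(1-\gamma)^t\leq\frac12$ and $\gamma_t\leq2\gamma$. By~\eqref{eq:WZ}, $\bar X^t\leq2Z^t$ entrywise. By~\eqref{ineq:gibbs_tail}, $0\leq\widehat C(\nu^t)\leq-\eta_t\log p^t$ entrywise. Therefore
\[
\langle\widehat C(\nu^t),\bar X^t\rangle\leq2\eta_tQ_t\stackrel{\eqref{ineq:energy}}{\leq}2\eta_tL\stackrel{\eqref{eq:temperature}}{\leq}48BL\gamma(1-\gamma)^t .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:limit}]
For $s\geq1/\gamma$, equation~\eqref{eq:weights} gives $\|\nu^{s+1}-\nu^s\|_\infty\leq2\tau\eta_{s+1}\leq4\gamma(1-\gamma)^s$. Summing over $s\geq t$ proves convergence at the stated rate.

a) Let $X$ be a limit point of $\{\bar X^t\}$. Passing to the limit in Theorem~\ref{thm:main} yields $\|\col(X)-c\|_1\leq8L\gamma$ and $\langle\widehat C(\nu^\infty),X\rangle=0$.

b) A limit point $X$ exists by compactness. It is supported on $\mathcal E=\{(i,j):\widehat C(\nu^\infty)_{ij}=0\}$. Scaling down its overfull columns gives a flow on $\mathcal E$ that respects the capacities $r$ and $c$ and has value at least $1-4L\gamma>1-1/M$. By max-flow min-cut, the largest such value is a multiple of $1/M$, so it equals $1$. Thus some coupling in $\Pi(r,c)$ is supported on $\mathcal E$, and its duality gap with $\nu^\infty$ is zero.
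\end{proof}

\section{Analysis of Algorithm~\ref{alg:settle}}\label{app:settle}
Let $G=X^\zeta(\nu)$ be the plan given by the input. Algorithm~\ref{alg:settle} targets the convex-concave problem
\begin{equation}\label{prob:settle}
\min_{Y\text{ a plan}}\ \max_{\theta\in[-1,1]^m}\Bigl\{6\kappa\,\KL(Y\|G)+\inner{\theta}{\col(Y)-d}-\frac\gamma2\|\theta\|_d^2\Bigr\}.
\end{equation}
The domains are compact and the objective is continuous, so a saddle point $(Y^\circ,\theta^\circ)$ exists. Its optimality conditions are
\begin{equation}\label{eq:settle_opt}
Y^\circ_{ij}\propto G_{ij}e^{-z^\circ_j}\ \text{ in each row},\qquad
z^\circ=\frac{\theta^\circ}{6\kappa},\qquad
\theta^\circ_j=\clip\Bigl(\frac{\col(Y^\circ)_j-d_j}{\gamma d_j}\Bigr).
\end{equation}
The next lemma is the usual extragradient argument~\cite{nemirovski}, with Lemma~\ref{lem:clip} in place of a Lipschitz bound.

\begin{lemma}\label{lem:settle}
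For all $k\geq0$, we have $\|Y^k-Y^\circ\|_1^2\leq\kappa^{-1}e^{-\kappa k/2}$.
\end{lemma}
\begin{proof}
Write $Y,Y^+,\theta,\bar\theta,\theta^+$ for $Y^k,Y^{k+1},\theta^k,\bar\theta^{k+1},\theta^{k+1}$, and set $I=\inner{\bar\theta-\theta^\circ}{\col(Y^+)-\col(Y^\circ)}$.

The update of $z$ gives $(1+\kappa)(z^{k+1}-z^\circ)=z^k-z^\circ+(\bar\theta-\theta^\circ)/6$. Hence, up to row constants,
\[
(1+\kappa)(\log Y^+-\log Y^\circ)=\log Y-\log Y^\circ-\tfrac16\one(\bar\theta-\theta^\circ)^\top .
\]
Taking the inner product with $Y^+-Y^\circ$, which has zero row sums, and rearranging gives
\begin{equation}\label{eq:settle_primal}
(1+\kappa)\KL(Y^\circ\|Y^+)+\kappa\KL(Y^+\|Y^\circ)=\KL(Y^\circ\|Y)-\KL(Y^+\|Y)-I/6 .
\end{equation}

For the dual variables, let $e,e^+,e^\circ$ be the vectors with entries $\col(\cdot)_j/d_j-1$ for $Y,Y^+,Y^\circ$. Put
\[
u=(1-\gamma)(\theta-\theta^\circ),\qquad\bar u=\bar\theta-\theta^\circ,\qquad u^+=\theta^+-\theta^\circ,\qquad g=\gamma\theta^\circ-e^\circ .
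\]
The points $\theta^+$, $\bar\theta$ and $\theta^\circ$ are projections onto the box. Testing their optimality conditions at $\theta^\circ$, $\theta^+$ and $\bar\theta$, respectively, in the $d$-weighted inner product gives
\[
\inner{u^+-u-(e^+-e^\circ)+g}{-u^+}_d\geq0,\qquad
\inner{\bar u-u-(e-e^\circ)+g}{u^+-\bar u}_d\geq0,\qquad
\inner{g}{\bar u}_d\geq0 .
\]
In the sum of these inequalities the terms containing $g$ cancel, leaving
\[
\tfrac12\|u^+\|_d^2+\tfrac12\|\bar u-u\|_d^2+\tfrac12\|u^+-\bar u\|_d^2\leq\tfrac12\|u\|_d^2+I+\inner{\theta^+-\bar\theta}{\col(Y^+)-\col(Y)}.
\]
By Lemma~\ref{lem:clip},
\begin{equation}\label{ineq:settle_dual}
\tfrac1{12}\|\theta^+-\theta^\circ\|_d^2\leq\tfrac{(1-\gamma)^2}{12}\|\theta-\theta^\circ\|_d^2+I/6+\KL(Y^+\|Y).
\end{equation}

Let $V_k=(1+\kappa)\KL(Y^\circ\|Y^k)+\frac1{12}\|\theta^k-\theta^\circ\|_d^2$. Adding~\eqref{eq:settle_primal} and~\eqref{ineq:settle_dual}, and using $(1-\gamma)^2\leq(1+\kappa)^{-1}$, gives $V_{k+1}\leq V_k/(1+\kappa)$. By~\eqref{eq:settle_opt}, $\KL(Y^\circ\|G)\leq2\|z^\circ\|_\infty\leq1/(3\kappa)$. Since also $\|\theta^\circ\|_d\leq1$,
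\[
\KL(Y^\circ\|Y^k)\leq(1+\kappa)^{-k}\Bigl(\frac1{3\kappa}+\frac1{12}\Bigr)\leq\frac{e^{-\kappa k/2}}{2\kappa}.
\]
Pinsker's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gibbs}]
The choice of $T$ gives
\[
\gamma_T(1-\gamma)^T=\frac{\gamma}{(1-\gamma)^{-T}-1}\leq\frac{\gamma}{e^{\gamma T}-1}\leq\frac{\zeta}{12\|C\|_\infty},
\]
so $B\geq\|C\|_\infty$, as required. By~\eqref{eq:temperature}, $\eta_T=\zeta$. Thus Settle starts from $G=\diag{r}p^T$, with $d=c$ and $\kappa=\gamma$.

For every plan $Y$, the maximum over the box of $\inner{\theta}{\col(Y)-c}-\frac\gamma2\|\theta\|_c^2$ lies between $\|\col(Y)-c\|_1-\gamma/2$ and $\|\col(Y)-c\|_1$. We compare the minimizer $Y^\circ$ of~\eqref{prob:settle} with the plan $Z^T$ from Appendix~\ref{app:nlamp}. Since $Z^T_{ij}\leq r_i$, we have $\KL(Z^T\|G)\leq Q_T$. Also $\col(Z^T)-c=\gamma\col(W^T)$. Hence
\[
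\|\col(Y^\circ)-c\|_1\leq\gamma\Bigl(\frac12+6Q_T+\|\col(W^T)\|_1\Bigr)\stackrel{\eqref{ineq:energy}}{\leq}\gamma\Bigl(8\log m+\frac76\Bigr).
\]
Lemma~\ref{lem:settle} and the choice of $N$ give $\|Y^N-Y^\circ\|_1\leq\gamma$. Therefore
\[
\|\col(Y^N)-c\|_1\leq\gamma\Bigl(8\log m+\frac{13}6\Bigr)\leq8L\gamma=\varepsilon .
\]
The two algorithms use $T+N+2$ marginal evaluations, which is of the stated order.
\end{proof}

\section{Deferred Proofs}\label{app:deferred}
We first show that halving the temperature requires only a bounded correction to the scaling. The proof is a ball-growing argument on level sets of the potential. Level sets are used in a related way in the analysis of proportional allocation~\cite{amz}.

\begin{lemma}\label{lem:levels}
Let $Y=X^{2\zeta}(\nu)$ and $d=\col(Y)$, and suppose that $\min_jd_j\geq d_0>0$. For $\gamma\in(0,1)$, set
\[
\ell=\log\frac{m}{\gamma d_0},\qquad J=\Bigl\lceil\frac5\gamma\log\frac1{d_0}\Bigr\rceil,\qquad R=2J\ell,\qquad\kappa=\frac1{6R}.
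\]
Then $\kappa\leq\gamma$, and the saddle point of~\eqref{prob:settle} with $G=X^\zeta(\nu)$ satisfies $|\col(Y^\circ)_j-d_j|\leq\gamma d_j$ for all $j$.
\end{lemma}
\begin{proof}
Since $m\geq2$ and $d_0\leq\frac12$, we have $\ell\geq1$ and $J\geq1/\gamma$, so $\kappa\leq\gamma$. Write $z=z^\circ=R\theta^\circ$ and $q=\col(Y^\circ)$. By~\eqref{eq:settle_opt}, it suffices to prove $\|z\|_\infty<R$. For a set of columns $A$, let $d(A)=\sum_{j\in A}d_j$.

Write $Y=\diag{r}p$. Halving the temperature squares the entries of $p$, up to row normalization. Hence there are numbers $v_i$ such that $Y^\circ_{ij}=r_ip_{ij}^2e^{v_i-z_j}$. We claim that, for every $s\in\R$,
\begin{equation}\label{ineq:cut}
\sum_{j:\,z_j>s}(q_j-d_j)\leq d(\{j:s-\ell<z_j\leq s\})+\frac{\gamma d_0}{4}.
\end{equation}
Consider the contribution $\sum_{j:z_j>s}(Y^\circ_{ij}-Y_{ij})$ of row $i$ to the left-hand side. If $v_i\leq s$, then each term is nonpositive, because $Y^\circ_{ij}\leq r_ip_{ij}^2\leq Y_{ij}$. If $v_i>s$, we use the equality of row sums to write the contribution as $\sum_{j:z_j\leq s}(Y_{ij}-Y^\circ_{ij})$. A term with $z_j\leq s-\ell$ is at most
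\[
r_i(p_{ij}-p_{ij}^2e^{\ell})\leq r_ie^{-\ell}/4,
\]
and a term with $s-\ell<z_j\leq s$ is at most $Y_{ij}$. Summing over $i$ and $j$ and using $me^{-\ell}=\gamma d_0$ proves~\eqref{ineq:cut}.

Suppose that $z_j=R$ for some $j$. For $s\in[R/2,R)$, the set $A_s=\{j:z_j>s\}$ is nonempty, so $d(A_s)\geq d_0$. On this set, \eqref{eq:settle_opt} gives $q_j-d_j\geq\gamma d_j/2$. Thus~\eqref{ineq:cut} implies
\[
d(A_{s-\ell})\geq(1+\gamma/4)\,d(A_s).
\]
Applying this at $s=R-\ell,\ldots,R-J\ell$ produces a set of mass at least $(1+\gamma/4)^Jd_0$. This exceeds $1$ because $\log(1+\gamma/4)>\gamma/5$, a contradiction.

Suppose instead that $z_j=-R$ for some $j$. For $s\in[R/2,R]$, the set $A'_s=\{j:z_j\leq-s\}$ is nonempty, and $d_j-q_j\geq\gamma d_j/2$ on it. Since $q$ and $d$ have equal total mass, \eqref{ineq:cut} at level $-s$ gives
\[
\frac\gamma2d(A'_s)\leq d(A'_s)-d(A'_{s+\ell})+\frac\gamma4d(A'_s).
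\]
Hence $d(A'_s)\geq(1+\gamma/4)\,d(A'_{s+\ell})$. Applying this at $s=R-\ell,\ldots,R-J\ell$ gives the same contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:entrywise}]
Let $\gamma=\varepsilon/(16K)$ and $d_0=c_{\min}/2$. Take $\kappa$ from Lemma~\ref{lem:levels}, and set
\[
N=\Bigl\lceil\frac2\kappa\log\frac{1}{\kappa\gamma^2d_0^2}\Bigr\rceil,\qquad\zeta_k=2^{K-k}\zeta,\qquad\nu^0=-\frac{\zeta_0}{2B}\log c .
\]
Write $d^k=\col(X^{\zeta_k}(\nu^k))$. For $k=0,\ldots,K-1$, compute
\[
\nu^{k+1}=\mathrm{Settle}(\zeta_{k+1},\nu^k,d^k,\gamma,\kappa,N).
\]
We prove by induction that
\begin{equation}\label{ineq:drift}
\max_j|\log(d^k_j/c_j)|\leq\varepsilon/4+4k\gamma\leq\varepsilon/2\qquad(0\leq k\leq K).
\end{equation}
For $k=0$, we have $p^{\zeta_0}(\nu^0)_{ij}\propto c_je^{-C_{ij}/\zeta_0}$ and $0\leq C_{ij}/\zeta_0\leq\varepsilon/4$, which gives the claim. If~\eqref{ineq:drift} holds for some $k<K$, then $d^k_j\geq e^{-1/2}c_j\geq d_0$. Lemma~\ref{lem:levels} therefore applies to the next call of Settle. Lemma~\ref{lem:settle} gives $\|Y^N-Y^\circ\|_1\leq\gamma d_0$ for that call. Hence $|d_j^{k+1}/d^k_j-1|\leq2\gamma$, and so $|\log(d_j^{k+1}/d^k_j)|\leq4\gamma$. This completes the induction.

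At $k=K$, inequality~\eqref{ineq:drift} gives $|d_j^K-c_j|\leq\varepsilon c_j$. To count evaluations, let $\Lambda=\log(K/(\varepsilon c_{\min}))$. Since $m\leq1/c_{\min}$, we have $\ell=\bigO(\Lambda)$, $1/\kappa=\bigO(K\Lambda^2/\varepsilon)$, and $N=\bigO(K\Lambda^3/\varepsilon)$. The total is $\bigO(KN)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:exact}]
Write $\widehat C=\widehat C(\nu)$. By~\eqref{ineq:gibbs_tail}, truncation deletes at most a fraction $me^{-\delta/\zeta}=\varepsilon/4$ of each row. Together with the rescaling, it changes the plan by at most $\varepsilon/2$ in $\ell_1$. Hence $\|\col(X)-c\|_1\leq\varepsilon$.

a) Let $C'_{ij}=C_{ij}+\max\{\delta-\widehat C_{ij},0\}$. Up to row and column constants, $C'$ equals $\max\{\widehat C,\delta\}$. This matrix is at least $\delta$ everywhere and equals $\delta$ on the support of $X$, so $X$ is optimal for $C'$.

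b) Suppose that $X$ is not optimal for $C$ and its own marginals. Decompose the difference between a better plan and $X$ into simple cycles of the complete bipartite graph. One of these cycles has negative cost per unit of flow and decreases only entries in the support of $X$. Its cost is an integer, and is the same for $C$ and $\widehat C$. The cycle decreases at most $m$ entries, each with $\widehat C_{ij}\leq\delta$, and it increases entries with $\widehat C_{ij}\geq0$. Its cost is therefore at least $-m\delta=-\frac12$, a contradiction. The operation count follows from Theorem~\ref{thm:gibbs} with $\|C\|_\infty/\zeta=2m\|C\|_\infty\log(4m/\varepsilon)$.
\end{proof}

\end{document}
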